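# OOD Generalization of Input-Robust Models via Level Sets and Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Yi et al. (2021) says that a model which is robust to perturbations of its training inputs generalizes to all distributions in a Wasserstein ball. We give one short proof of its $\mathsf W_\infty$ and $\mathsf W_2$ versions by comparing the probabilities of level sets of the loss. The only outside tools are the inequalities of Markov and Hoeffding. For a model fixed in advance, we obtain the published bounds for all parameter values. For models chosen from the sample, we obtain them for all parameter values once the data diameter $D$ in the exponent is replaced by $D^2$. They also hold as published when the radius is at most $1$ (for $\mathsf W_\infty$) or $D\le 1$ (for $\mathsf W_2$). A counterexample shows that for such models a correction or restriction is necessary.

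## 1 Introduction

A trained model is often tested on data whose law differs from that of its training set. Yi et al. (2021) measure this out-of-distribution (OOD) shift by the Wasserstein distance. Their main result, stated as Theorem 1 for $\mathsf W_\infty$ and Theorem 2 for $\mathsf W_2$, bounds the OOD generalization error of any model whose loss varies little around the training samples. The capacity of the model does not enter the bound.

Their proof begins by describing the worst-case distribution. For $\mathsf W_\infty$ this uses a map that selects worst-case perturbations. For $\mathsf W_2$ it uses Wasserstein duality and a transport map. The proof then covers the support by Maurey's empirical method, decomposes the risk into conditional expectations, and applies a multinomial concentration inequality.

We show that the worst-case distribution can be avoided. Let $P$, $P_0$ and $P_n$ be the shifted, true and empirical distributions. Let $g$ be the loss and $g^+$ its supremum over input perturbations. Round the inputs to a grid, and let $U$ be the union of the cells near the level set $\{g>t\}$. Then

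$$P(g>t)\ \le\ P_0(U)+\eta\ \le\ P_n(U)+\eta+\tau\ \le\ P_n(g^+>t)+\eta+\tau .$$

The error $\eta$ comes from Markov's inequality, the error $\tau$ comes from Hoeffding's inequality, and the last step is an inclusion of sets. Integrating over $t$ bounds the risk from above. Reflecting the loss bounds it from below.

The original statement does not say whether the model may depend on the sample, so we treat both readings. Theorem 1 holds for all models simultaneously, which is what training requires. Theorem 2 treats a fixed model. Under the simultaneous reading, the published exponent contains a scaling error. Theorem 1 corrects it, and Proposition 1 shows that the uncorrected statement is false. We do not revisit the optimization or pre-training results of Yi et al.

**Notations.** We write $\|\cdot\|_p$ for the $\ell_p$-norm on $\mathbb R^{d_0}$. Following Yi et al., for Borel probability measures $P,Q$ and $1\le m<\infty$ we set

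$$\mathsf W_m(P,Q)=\Big(\inf_\pi\ \mathbb E_{(u,v)\sim\pi}\|u-v\|_m^m\Big)^{1/m},\qquad \mathsf W_\infty(P,Q)=\lim_{m\to\infty}\mathsf W_m(P,Q),$$

where $\pi$ ranges over the couplings of $P$ and $Q$. Let $B_{\mathsf W_p}(P_0,r)=\{P:\mathsf W_p(P_0,P)\le r\}$. Once $p$ is fixed, $A^a$ denotes the closed set of points at $\ell_p$-distance at most $a$ from $A$, with $\emptyset^a=\emptyset$.

We use Hoeffding's (1963) inequality in the following form. If $\xi_1,\dots,\xi_n$ are i.i.d. with values in $[0,b]$ and $t>0$, then

$$\mathbb P\Big(\mathbb E\xi_1-\frac1n\sum_{i=1}^n\xi_i>bt\Big)\le e^{-2nt^2}.\tag{1}$$

## 2 Related Work

**Robustness and Generalization.** The idea of deriving generalization from robustness through a partition of the data space is due to Xu and Mannor (2012), and we keep it. They use the Bretagnolle–Huber–Carol inequality. Our union bound over unions of cells is the standard proof of that inequality, and it also appears in their treatment of Markovian samples. Kawaguchi et al. (2022) improve the dependence on the number of cells through finer multinomial estimates. Than et al. (2024) replace global robustness by an average over cells. These results concern in-distribution risk.

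The closest work is Yi et al. (2021), who add distribution shift to the argument of Xu and Mannor, using duality from Sinha et al. (2018). Theirs is the only earlier proof of the theorem that we know.

**Enlarged Sets and Distribution Shift.** Inequalities of the form $P(A)\le Q(A^a)+\eta$ go back to Prokhorov (1956). Deriving them from a Wasserstein bound by Markov's inequality is classical (see Gibbs and Su, 2002). So is proving them for empirical measures by a partition (Dudley, 1969).

Pydi and Jog (2021) relate set enlargements, adversarial risk and $\mathsf W_\infty$-balls. Bennouna et al. (2022) express worst-case risk over Lévy–Prokhorov balls through the adversarial loss. They and Liu et al. (2025) obtain capacity-free guarantees for objectives that also involve a Kullback–Leibler ball. We claim no novelty for these tools. Our observation is that the set inequalities alone prove the theorem of Yi et al.

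**Covering Numbers.** Yi et al. cover the support by Maurey's method (Vershynin, 2018, Corollary 0.0.4). We instead count lattice points and use $\|u\|_2^2\le\|u\|_1\|u\|_\infty$. Both devices are standard for covering $\ell_p$-balls, a subject surveyed by Kossaczká and Vybíral (2018).

## 3 Level Sets Transfer Input-Robustness to OOD Data

We first state the generalization bounds and compare them with the published ones. We then record a consequence for adversarial training.

### 3.1 One Bound Covers Both Wasserstein Distances

Let $x_1,\dots,x_n$ be i.i.d. from $P_0$, with empirical distribution $P_n$. The support $\mathcal X\subseteq\mathbb R^{d_0}$ of $P_0$ has $\ell_1$-diameter at most $D$, where $D>0$. As in Yi et al., labels are absorbed into the loss $f(w,x)\in[0,M]$ of the model $w$, and $R_P(w)=\mathbb E_P f(w,x)$. We assume only that $f(w,\cdot)$ is Borel on $\mathbb R^{d_0}$. For $p\in\{2,\infty\}$, the OOD generalization error is

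$$\mathcal E^{\rm ood}_{\rm gen}(p,r_0)=\Big|\sup_{P\in B_{\mathsf W_p}(P_0,r_0)}R_P(w)-R_{P_n}(w)\Big| .$$

**Definition 1** (Yi et al., 2021). We call $w$ *$(a,\epsilon,P_n,p)$-input-robust* when

$$\frac1n\sum_{i=1}^n\ \sup_{\|\delta\|_p\le a}|f(w,x_i+\delta)-f(w,x_i)|\le\epsilon .$$

Fix $p\in\{2,\infty\}$, $r,\epsilon>0$ and $\theta\in(0,1)$. The two values of $p$ differ only in three constants.

| | $\rho$ | $\eta$ | $k$ |
|---|---|---|---|
| $p=\infty$ | $r$ | $0$ | $2D/\rho$ |
| $p=2$ | $r/\epsilon$ | $\min\{\epsilon^2,1\}$ | $2D^2/\rho^2$ |

Theorems 1 and 2 of Yi et al. assert that, with probability at least $1-\theta$, a $(2\rho,\epsilon,P_n,p)$-input-robust model satisfies, for all $0\le r_0\le r$,

$$\mathcal E^{\rm ood}_{\rm gen}(p,r_0)\le\epsilon+M\epsilon\,\mathbf 1_{\{p=2\}}+M\sqrt{\frac{N_0\log2+2\log(1/\theta)}{n}},\qquad N_0=(2d_0)^{2D/\rho^2+1}.\tag{2}$$

Let $N$ be the least number of cells in a Borel partition of $\mathcal X$ in which any two points of a cell are at $\ell_p$-distance less than $\rho$. Put

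$$\tau(N)=\sqrt{\frac{N\log 2+\log(1/\theta)}{2n}} .$$

**Theorem 1** (All models simultaneously). *We have $N\le2(2d_0)^{\lfloor k\rfloor}$. With probability at least $1-\theta$, every $(2\rho,\epsilon,P_n,p)$-input-robust model $w$ satisfies, for all $0\le r_0\le r$,*

$$\mathcal E^{\rm ood}_{\rm gen}(p,r_0)\ \le\sup_{P\in B_{\mathsf W_p}(P_0,r)}|R_P(w)-R_{P_n}(w)|\ \le\ \epsilon+M\eta+M\tau(N).\tag{3}$$

**Theorem 2** (A fixed model). *Let $w$ be fixed before sampling. With probability at least $1-\theta$, if $w$ is $(2\rho,\epsilon,P_n,p)$-input-robust, then (3) holds with $\tau(1)$ in place of $\tau(N)$.*

**Remark 1.** Since $\eta\le\epsilon\,\mathbf 1_{\{p=2\}}$, bound (3) implies (2) whenever $N\le 2N_0$. In particular, it does so whenever $k\le 2D/\rho^2+1$.

Appendix A contains the complete proofs. The two theorems relate to the published statement as follows.

1. For a fixed model, Theorem 2 gives (2) as published, for all parameter values.
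2. For all models simultaneously, Theorem 1 gives (2) as published whenever the partition into $N_0$ cells assumed in the original proof exists. By Remark 1, it does so for $p=\infty$ when $r\le1$, and for $p=2$ when $D\le1$. If $\mathcal X\subseteq[0,1]^{d_0}$ and $p=\infty$, it does so for every $r$, because $N=1$ when $r>1$.
3. For all models simultaneously and all parameter values, Theorem 1 gives (2) with $D^2$ in place of $D$. Indeed, $k\le2D^2/\rho^2+1$ in both cases, since $2z\le 2z^2+1$ for every real $z$.
4. Bound (3) is also sharper in two ways. For $p=\infty$, the exponent grows like $1/r$ rather than $1/r^2$ as $r\to0$. For $p=2$, the shift costs at most $M\epsilon^2$ rather than $M\epsilon$.

### 3.2 The Adversarial Training Loss Bounds the OOD Risk

Adversarial training (Madry et al., 2018) with radius $2\rho$ minimizes

$$\tilde R_{P_n}(w,p)=\frac1n\sum_{i=1}^n\sup_{\|\delta\|_p\le2\rho}f(w,x_i+\delta).$$

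Our proof controls the OOD risk by this objective directly, with no robustness hypothesis.

**Corollary 1.** *With probability at least $1-\theta$, every model $w$ satisfies*

$$\sup_{P\in B_{\mathsf W_p}(P_0,r)}R_P(w)\le\tilde R_{P_n}(w,p)+M\eta+M\tau(N).$$

This follows from inequality (6) in Appendix A with $g=f(w,\cdot)$.

## 4 The Published Exponent Can Fail for Trained Models

Multiplying the inputs and $r$ by a common factor, and rescaling the argument of the loss to match, changes neither robustness nor risk. It leaves $k$ unchanged, but it changes the quantity $2D/\rho^2$ in (2).

The discrepancy comes from the covering step. The result used by Yi et al. covers a polytope with $v$ vertices and diameter *at most one* by $v^{\lceil1/\rho^2\rceil}$ Euclidean balls of radius $\rho$. For their polytope of diameter $2D$, it gives the exponent $\lceil4D^2/\rho^2\rceil$. Our exponent $\lfloor k\rfloor$ is never larger than this, so Theorem 1 contains the bound that their covering argument supports.

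No other argument can recover (2) for all models and all parameter values.

**Proposition 1.** *For each $p\in\{2,\infty\}$, there are a distribution $P_0$, parameters $n,r,\epsilon,\theta$, a smooth loss with values in $[0,1]$, and a rule for choosing $w$ from the sample, such that almost surely $w$ is $(2\rho,\epsilon,P_n,p)$-input-robust and violates (2). For $p=2$, the data can be taken in $[0,1]^{d_0}$.*

The example, given in Appendix B, is a model that memorizes its training set. It plays no part in the proofs of Theorems 1 and 2.

## 5 Conclusion

The OOD generalization of input-robust models follows from one chain of inequalities between probabilities of sets. The chain serves for both Wasserstein distances and both sides of the bound. It needs no worst-case distribution, duality, transport map or conditional expectation. Rounding to a grid replaces Maurey's method and gives an exponent that does not depend on the unit of length.

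## A Proofs for Section 3

### A.1 Proof of Theorem 1

The first lemma counts the cells.

**Lemma 1.** $N\le2(2d_0)^{\lfloor k\rfloor}$.

*Proof.* Let $s=2D/k$, so that $s=\rho$ for $p=\infty$ and $s=\rho^2/D$ for $p=2$. Fix $x_0\in\mathcal X$. Let $q(x)$ be the vector $(x-x_0)/s$ rounded coordinatewise to the nearest integer, with ties rounded up. Partition $\mathcal X$ by the value of $q$. Two points $u,v$ of a cell satisfy

$$\|u-v\|_\infty<s,\qquad \|u-v\|_2^2\le\|u-v\|_1\|u-v\|_\infty<Ds,$$

so $\|u-v\|_p<\rho$.

Rounding to the nearest integer at most doubles the absolute value of a number. Hence $\|q(x)\|_1\le 2D/s=k$. An integer vector of $\ell_1$-norm $j$ is a sum of $j$ signed coordinate vectors. Thus $q$ takes at most $\sum_{j=0}^{\lfloor k\rfloor}(2d_0)^j\le2(2d_0)^{\lfloor k\rfloor}$ values. ∎

The second lemma is our only use of the Wasserstein distance.

**Lemma 2.** *If $P\in B_{\mathsf W_p}(P_0,r)$, then $P(A)\le P_0(A^\rho)+\eta$ for every Borel set $A$.*

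*Proof.* Let $a>0$, and let $m\in[1,p]$ be finite. Take any coupling of $x\sim P_0$ and $z\sim P$. If $z\in A$, then either $x\in A^a$ or $\|x-z\|_m\ge\|x-z\|_p>a$. Applying Markov's inequality and taking the infimum over couplings gives

$$P(A)\le P_0(A^a)+\min\big\{(\mathsf W_m(P_0,P)/a)^m,\,1\big\}.$$

For $p=2$, take $m=2$ and $a=\rho=r/\epsilon$. For $p=\infty$, fix $a>r$ and let $m\to\infty$, so that the last term vanishes. Then let $a\downarrow r=\rho$, so that $A^a$ decreases to $A^\rho$. ∎

*Proof of Theorem 1.* Fix a partition into $N$ cells as in the definition of $N$. There are $2^N$ unions of cells, and $2^Ne^{-2n\tau(N)^2}=\theta$. By (1) and a union bound, with probability at least $1-\theta$,

$$P_0(U)\le P_n(U)+\tau(N)\qquad\text{for every union of cells }U.\tag{4}$$

This event involves neither the model nor the shifted distribution. Assume that it holds.

Let $P\in B_{\mathsf W_p}(P_0,r)$, let $g:\mathbb R^{d_0}\to[0,M]$ be Borel, and put

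$$g^+(x)=\sup_{\|\delta\|_p<2\rho}g(x+\delta).$$

For $t\in[0,M]$, let $A=\{g>t\}$ and let $U$ be the union of the cells that meet $A^\rho$. Every point of $U$ is at distance less than $2\rho$ from $A$, so

$$A^\rho\cap\mathcal X\ \subseteq\ U\ \subseteq\ \{g^+>t\}.$$

Lemma 2 and (4) now give

$$P(g>t)\le P_0(U)+\eta\le P_n(U)+\eta+\tau(N)\le P_n(g^+>t)+\eta+\tau(N).\tag{5}$$

Integrating over $t\in[0,M]$ yields

$$\mathbb E_P\,g\le\mathbb E_{P_n}g^++M\eta+M\tau(N).\tag{6}$$

Apply (6) to $g=f(w,\cdot)$ and to $g=M-f(w,\cdot)$. In both cases input-robustness gives $\mathbb E_{P_n}g^+\le\mathbb E_{P_n}g+\epsilon$. Therefore

$$|R_P(w)-R_{P_n}(w)|\le\epsilon+M\eta+M\tau(N),$$

which is the second inequality of (3). The first holds because $B_{\mathsf W_p}(P_0,r_0)$ is a nonempty subset of $B_{\mathsf W_p}(P_0,r)$. ∎

### A.2 Proof of Theorem 2

*Proof.* No partition is needed here. Let $g$ be $f(w,\cdot)$ or $M-f(w,\cdot)$. The set $\{g^+>t\}$ is a union of open balls, so $g^+$ is Borel. This set also contains $\{g>t\}^\rho$. Integrating Lemma 2 over $t$ therefore gives

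$$\mathbb E_P\,g\le\mathbb E_{P_0}g^++M\eta\qquad\text{for all }P\in B_{\mathsf W_p}(P_0,r).$$

The two functions $g^+$ do not depend on the sample. By (1), both satisfy $\mathbb E_{P_0}g^+\le\mathbb E_{P_n}g^++M\tau(1)$ with probability at least $1-2e^{-2n\tau(1)^2}=1-\theta$. This gives (6) with $\tau(1)$ for both choices of $g$, and the proof ends as above. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

*Proof.* Write $d=d_0$, and take $M=1$, $\epsilon=1/4$, $\theta=1/2$ and $n=d^{74}$. Let $P_0$ be uniform on $\mathcal X=\{0,L\}^d$, so that $D=Ld$. Choose $L$ and $\rho$, and hence $r$, as follows.

- For $p=\infty$, take $L=3d$ and $\rho=d$. Then $N_0=(2d)^7$. The open ball of radius $3\rho$ around a point of $\mathcal X$ contains no other point of $\mathcal X$, so its mass is $2^{-d}\le e^{-d/8}$.
- For $p=2$, take $L=1$ and $\rho=\sqrt d/6$. Then $N_0=(2d)^{73}$. Two points of $\mathcal X$ at distance less than $3\rho$ differ in fewer than $d/4$ coordinates. By (1), the open ball of radius $3\rho$ around a point of $\mathcal X$ has mass at most $e^{-d/8}$.

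Let $\psi:\mathbb R^d\to[0,1]$ be smooth, with $\psi(u)=0$ for $\|u\|_p\le2\rho$ and $\psi(u)=1$ for $\|u\|_p\ge3\rho$. For $w=(w_1,\dots,w_n)\in(\mathbb R^d)^n$, define

$$f(w,x)=\prod_{i=1}^n\psi(x-w_i),$$

and let the learning rule return $w=(x_1,\dots,x_n)$.

The loss vanishes within distance $2\rho$ of each sample. Hence $w$ is $(2\rho,\epsilon,P_n,p)$-input-robust and $R_{P_n}(w)=0$. The loss equals $1$ outside the $n$ open balls of radius $3\rho$ around the samples. Thus, for every sample from $\mathcal X$ and every $r_0\ge0$,

$$\mathcal E^{\rm ood}_{\rm gen}(p,r_0)\ge R_{P_0}(w)\ge1-d^{74}e^{-d/8}.$$

The right side of (2) is at most

$$\frac12+\sqrt{\frac{\big((2d)^{73}+2\big)\log2}{d^{74}}}.$$

As $d\to\infty$, the lower bound tends to $1$ and the upper bound tends to $1/2$. So (2) fails for all large $d$. ∎
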